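\documentclass[preprint,12pt]{elsarticle}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{cor}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\DC}{\mathbf{DC}}
\newcommand{\EC}{\mathbf{EC}}
\newcommand{\DR}{\mathbf{DR}}
\newcommand{\PO}{\mathbf{PO}}
\newcommand{\PP}{\mathbf{PP}}
\newcommand{\EQ}{\mathbf{EQ}}
\newcommand{\TPP}{\mathbf{TPP}}
\newcommand{\NTPP}{\mathbf{NTPP}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\up}{{\uparrow}}

\begin{document}

\begin{frontmatter}

\title{On the Uniqueness of Prime Topological Subnetworks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The calculi RCC5 and RCC8 describe spatial regions by part-whole and topological constraints. A constraint in a network is \emph{redundant} when the other constraints entail it. Li, Long, Liu, Duckham and Both proved that, if a network over a distributive subalgebra of RCC5 or RCC8 forces no two variables to be equal, then all its redundant constraints can be deleted at once without changing its solutions. Such a network therefore has exactly one prime subnetwork.

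We give a short proof of this theorem under the same hypotheses. The idea is to place two solutions side by side, and to observe that this can be done partially, so that only one of two given constraints is affected. The proof needs neither minimal networks, nor compositions along paths, nor the computer classification of distributive subalgebras. We also recover the cubic time bound for finding the prime subnetwork of these networks.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In qualitative spatial reasoning, a scene is described by the relations between its objects rather than by their coordinates. For regions, the standard vocabularies are RCC5 and RCC8, two fragments of the Region Connection Calculus (RCC) \cite{RCC92}. We write RCC5/8 when a statement applies to both. A description in either language is a network of binary constraints, and often many of these constraints are \emph{redundant}, i.e., entailed by the others. An equivalent subset without redundant constraints is a \emph{prime subnetwork}.

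Egenhofer and Sharma \cite{ES93} raised the problem of finding such subsets, and Wallgr\"un \cite{W12} gave two heuristics for it. The central structural result is due to Li, Long, Liu, Duckham and Both \cite[Theorem~29]{Li15}. Call a network \emph{all-different} if it forces no two variables to be equal.

\begin{quote}
\emph{An all-different network over a distributive subalgebra of RCC5/8 is equivalent to the set of its non-redundant constraints, and this set is its only prime subnetwork.}
\end{quote}

In this paper we give a new proof of this result (Theorem~\ref{thm:main}).

\subsection{Motivation}

The proof in \cite{Li15} goes through the algebraic closure of the network. It shows that this closure is weakly globally consistent, hence minimal, and expresses its labels as intersections of compositions along paths. It then compares redundancy in the network with redundancy in the closure, by analysing paths that revisit a constraint. That comparison ends in a case analysis based on computer-generated lists of the maximal distributive subalgebras, which have 41 and 64 relations in the case of RCC8. The lists also serve to bring in the tractability results of Renz \cite{Renz99}.

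None of these steps is needed. If the theorem failed, two constraints on different pairs of variables would be equivalent in the presence of the remaining ones, with one solution $\sigma$ satisfying both and another solution $\tau$ violating both. We show that $\sigma$ and $\tau$ can be taken injective, and form their disjoint sum $\sigma\oplus\tau$. A partial sum agrees with $\sigma$ on one of the two pairs and with $\sigma\oplus\tau$ on the other. So $\sigma\oplus\tau$ satisfies the two constraints, as $\sigma$ does. By symmetry it violates them, as $\tau$ does, which is absurd.

From the theory of RCC5/8, this argument takes only the cycle law, six entries of the composition table, and the classical realisation theorem for basic networks. Distributivity enters through Helly's property alone, whose short proof we include.

Section~2 recalls the two languages and Section~3 defines redundancy. Section~4 proves the theorem and then derives the cubic time algorithm. Section~5 discusses related works and Section~6 concludes.

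\section{RCC5 and RCC8 Constraint Languages}

\subsection{RCC5 and RCC8}

Fix a connected topological space $X$ that provides a model of RCC, for example the plane. Let $U$ be the set of its \emph{regions}, i.e., its nonempty regular closed subsets. Write $a^\circ$ for the interior of $a$. We describe the relation of $a$ to $b$ by six \emph{tests}:
\begin{align*}
t_1&:\ a\cap b=\varnothing, & t_3&:\ a\subseteq b^\circ, & t_5&:\ b\subseteq a^\circ,\\
t_2&:\ a^\circ\cap b^\circ=\varnothing, & t_4&:\ a\subseteq b, & t_6&:\ b\subseteq a.
\end{align*}
Let $a,b$ be regular closed sets with nonempty boundaries, in any topological space. The set of tests that they pass is one of the eight sets in Table~\ref{tab:tests}, and it identifies their \emph{basic} RCC8 relation.

\begin{table}[h]
\centering
\small
\begin{tabular}{cccccccc}
$\DC$ & $\EC$ & $\PO$ & $\NTPP$ & $\TPP$ & $\NTPP^{-1}$ & $\TPP^{-1}$ & $\EQ$\\ \hline
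$t_1,t_2$ & $t_2$ & none & $t_3,t_4$ & $t_4$ & $t_5,t_6$ & $t_6$ & $t_4,t_6$
\end{tabular}
\caption{The tests passed by each basic RCC8 relation.}\label{tab:tests}
\end{table}

RCC5 uses only $t_2,t_4,t_6$. It merges $\DC$ and $\EC$ into $\DR$, merges $\TPP$ and $\NTPP$ into $\PP$, and merges their converses into $\PP^{-1}$. We write everything in RCC8 notation. \emph{For RCC5, read both $\DC$ and $\EC$ as $\DR$, and both $\TPP$ and $\NTPP$ as $\PP$.}

A \emph{relation} is a union of basic relations, and we identify it with the set of these. Two relations \emph{meet} if their intersection is nonempty. The \emph{weak composition} $R\diamond S$ is the least relation containing $R\circ S$. With this operation RCC5/8 is a relation algebra \cite{D05}. In particular, $\diamond$ is associative and obeys the \emph{cycle law}
\[
R\diamond S \text{ meets } T \iff R^{-1}\diamond T \text{ meets } S \iff T\diamond S^{-1} \text{ meets } R.
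\]

\subsection{Qualitative Constraint Network}

Let $V$ be a set of $n\geq 2$ variables. A \emph{pair} is a two-element subset of $V$. A \emph{constraint} on the pair $\{x,y\}$ is an expression $(xRy)$, which we identify with $(yR^{-1}x)$. A \emph{network} is a set of constraints with at most one on each pair. An unconstrained pair is given the universal relation as its label, and the label from a variable to itself is $\EQ$.

A \emph{solution} of a set $\Phi$ of constraints is a map $V\to U$ that satisfies them all. Sets with the same solutions are \emph{equivalent}. We say $\Phi$ \emph{entails} $c$, and write $\Phi\models c$, if all solutions of $\Phi$ satisfy $c$.

A network with labels $R_{xy}$ is \emph{path-consistent} if $\varnothing\neq R_{xy}\subseteq R_{xz}\diamond R_{zy}$ for all $x,y,z$. It is a \emph{scenario} if all its labels are basic.

It will be convenient to let the space vary. A \emph{configuration} $\sigma$ maps $V$ to regular closed sets with nonempty boundaries in some topological space, which need not be connected. Write $\sigma[x,y]$ for the basic relation of $\sigma(x)$ to $\sigma(y)$. These relations form the scenario of $\sigma$. The following classical result expresses that the composition table is sound in every space and complete for scenarios.

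\begin{proposition}[from \cite{N95,Li06,LW06}]\label{prop:basic}
In RCC5/8, the scenario of every configuration is path-consistent, and every path-consistent scenario has a solution in $U$.
\end{proposition}

So the scenario of any configuration has a solution in $U$. Conversely, a scenario with a solution in $U$ is path-consistent. It remains so if we add a variable that is $\DC$ to all the others, since $\DC\diamond\DC$ is universal. It therefore has a solution in which no region is $X$, and this is a configuration because $X$ is connected.

Call a configuration that satisfies $\Phi$ a \emph{model} of $\Phi$. We have just seen that \emph{entailment and equivalence can be tested on models instead of solutions}.

\subsection{Distributive Subalgebra}

\begin{definition}[from \cite{Li15}]
A set $\cS$ of RCC5/8 relations is a \emph{distributive subalgebra} if it contains the basic relations, is closed under converse, intersection and weak composition, and satisfies
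\[
R\diamond(S\cap T)=(R\diamond S)\cap(R\diamond T),\qquad (S\cap T)\diamond R=(S\diamond R)\cap(T\diamond R)
\]
whenever $R,S,T\in\cS$ and $S$ meets $T$. Constraints are \emph{over} $\cS$ if their relations belong to $\cS$.
\end{definition}

By the composition table \cite{RCC92}, every such $\cS$ contains the relations
\begin{align*}
D&=\{\DC,\EC,\PO\}=(\DC\diamond\PO)\cap(\DC\diamond\PO)^{-1},\\
O&=\text{the complement of }\{\DC,\EC\}=\NTPP^{-1}\diamond\NTPP,\\
L&=\{\PO,\TPP,\NTPP\}=\PO\diamond\TPP,\\
M&=\{\PO,\TPP,\TPP^{-1},\EQ\}=\TPP^{-1}\diamond\TPP,\\
N&=\{\TPP,\NTPP\}=\TPP\diamond\TPP,
\end{align*}
and hence also $L\cap M=\{\TPP,\PO\}$. The next lemma and its proof are due to Li et al.\ \cite[Lemma~9]{Li15}.

\begin{lemma}[Helly's property]\label{lem:helly}
If finitely many relations of a distributive subalgebra meet pairwise, then they share a basic relation.
\end{lemma}
\begin{proof}
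By the cycle law, $R$ meets $T$ iff $\EQ\in T^{-1}\diamond R$. So if $R,S,T$ meet pairwise, then $\EQ\in(T^{-1}\diamond R)\cap(T^{-1}\diamond S)=T^{-1}\diamond(R\cap S)$, and $R\cap S$ meets $T$. We can thus replace two members of the family by their intersection and use induction.
\end{proof}

\section{Redundant Constraint and Prime Subnetwork}

\begin{definition}[from \cite{Li15}]
A constraint $c$ of a network $\Gamma$ is \emph{redundant} if $\Gamma\setminus\{c\}\models c$. The non-redundant constraints form the \emph{core} of $\Gamma$. A \emph{prime subnetwork} of $\Gamma$ is a subset that is equivalent to $\Gamma$ and has no redundant constraint of its own. A set of constraints is \emph{all-different} if it does not entail $(x\,\EQ\,y)$ for any distinct $x,y\in V$.
\end{definition}

If a subset equivalent to $\Gamma$ omits $c$, then $c$ is redundant in $\Gamma$. Hence every equivalent subset contains the core. The question is whether the core is large enough, and for this some hypothesis on equality is necessary.

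\begin{example}[cf.\ {\cite[Example~16]{Li15}}]
In the network consisting of $(x\,\EQ\,y)$, $(x\,\PO\,z)$ and $(y\,\PO\,z)$, either $\PO$ constraint can be deleted, but not both.
\end{example}

\section{Networks over a Distributive Subalgebra}

Throughout this section $\cS$ is a distributive subalgebra of RCC5/8. Section~4.1 introduces sums of configurations, and Section~4.2 uses them to change some relations while keeping the others. The main theorem follows in Section~4.3. Section~4.4, on which the theorem does not depend, treats the algorithm.

\subsection{Sums of Configurations}

Let $\sigma$ be a configuration in a space $Z$, and let $g$ map $V$ to regular closed subsets of a space $Y$. The values $\varnothing$ and $Y$ are allowed. In the topological sum $Z\sqcup Y$, put
\[
(\sigma\oplus g)(x)=\sigma(x)\sqcup g(x).
\]
Interiors and closures are computed separately in $Z$ and in $Y$. So $\sigma\oplus g$ is a configuration, and
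\begin{equation}\label{eq:sum}
\text{$(x,y)$ passes a test in $\sigma\oplus g$ iff it passes it in both $\sigma$ and $g$.}
\end{equation}
For basic relations $\alpha,\beta$, let $\alpha\oplus\beta$ be the basic relation that passes exactly the tests common to $\alpha$ and $\beta$. Then $(\sigma\oplus\tau)[x,y]=\sigma[x,y]\oplus\tau[x,y]$ for any two configurations $\sigma,\tau$.

\begin{lemma}\label{lem:sum}
If $R\in\cS$ and $\alpha,\beta\in R$, then $\alpha\oplus\beta\in R$. Hence the models of a set of constraints over $\cS$ are closed under $\oplus$.
\end{lemma}
\begin{proof}
If one of the two test sets contains the other, then $\alpha\oplus\beta$ is $\alpha$ or $\beta$. Up to order and converse, Table~\ref{tab:tests} leaves three cases.
\begin{center}
\small
\begin{tabular}{ccc|cc}
$\alpha$ & $\beta$ & $\alpha\oplus\beta$ & $S$ & $T$\\ \hline
$\DC$ or $\EC$ & any member of $O$ & $\PO$ & $D$ & $O$\\
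$\TPP$ or $\NTPP$ & $\TPP^{-1}$ or $\NTPP^{-1}$ & $\PO$ & $L$ & $L^{-1}$\\
$\EQ$ & $\NTPP$ & $\TPP$ & $M$ & $N$
\end{tabular}
\end{center}
In each row $\alpha\in S$, $\beta\in T$ and $S\cap T=\{\alpha\oplus\beta\}$. So $R,S,T$ meet pairwise, and Lemma~\ref{lem:helly} gives $\alpha\oplus\beta\in R$.
\end{proof}

\subsection{Local Changes to a Configuration}

The two lemmas of this subsection do not involve $\cS$. The first separates variables that have the same value. Two configurations \emph{agree} on a pair if they give it the same basic relation.

\begin{lemma}\label{lem:split}
Let $k$ be a value of a configuration $\tau$, let $K_1,K_2$ partition $\tau^{-1}(k)$, and let $\gamma\in\{\TPP,\PO\}$. There is a configuration $\tau'$ that has $\tau'[x,y]=\gamma$ for all $x\in K_1$ and $y\in K_2$, and agrees with $\tau$ on all other pairs.
\end{lemma}
\begin{proof}
Add one new isolated point to $\tau(x)$ for every $x\notin K_1$ with $\tau(x)\supseteq k$. This is a sum in which $Y$ is a single point, so by \eqref{eq:sum} tests can only be lost. No disjointness test is lost, since the sets that receive the point already contain $k$. A test $\tau(y)\subseteq\tau(x)$ or $\tau(y)\subseteq\tau(x)^\circ$ that held before is lost precisely when $y$ receives the point and $x$ does not. Then $k\subseteq\tau(y)\subseteq\tau(x)$, which forces $x\in K_1$ and $y\in K_2$. So the only change is from $\EQ$ to $\TPP$ on $K_1\times K_2$.

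Exchanging $K_1$ and $K_2$ gives $\TPP^{-1}$ instead. The sum of these two configurations gives $\PO$.
\end{proof}

The second lemma supplies a configuration between $\sigma$ and $\sigma\oplus\tau$.

\begin{lemma}\label{lem:partial}
Let $\sigma,\tau$ be configurations with $\sigma$ injective, and let $e,f$ be distinct pairs. There is a configuration $\eta$ that agrees with $\sigma$ on one of $e,f$, with $\sigma\oplus\tau$ on the other, and with $\sigma$ or $\sigma\oplus\tau$ on each remaining pair.
\end{lemma}
\begin{proof}
Partially order $V$ by putting $x\leq y$ iff $\sigma(x)\subseteq\sigma(y)$, and let $\up$ denote upward closure. We choose upward closed sets $B\subseteq A$ as follows.

Case 1: $\up e\neq\up f$. By symmetry assume $f\not\subseteq\up e$. Take $A=\up e$ and $B=\varnothing$.

Case 2: $\up e=\up f$. The distinct pairs $e,f$ have the same minimal elements, so $e=\{u,v\}$ and $f=\{u,w\}$ with $u<v$ and $u<w$. By symmetry assume $w\not\leq v$. Take $A=\up u$ and $B=\up w$.

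In both cases $I=A\setminus B$ satisfies $e\subseteq I$ and $f\not\subseteq I$. Let $Y$ be the space of $\tau$, and put
\[
\eta=\sigma\oplus g,\qquad\text{where}\quad
g(x)=\begin{cases}\varnothing & \text{if } x\notin A,\\ \tau(x) & \text{if } x\in I,\\ Y & \text{if } x\in B.\end{cases}
\]
Then $\eta$ agrees with $\sigma\oplus\tau$ on pairs inside $I$. We claim that it agrees with $\sigma$ on every pair $\{x,y\}\not\subseteq I$. By \eqref{eq:sum}, it suffices to show that each test passed in $\sigma$ is passed in $g$.

Suppose $\sigma(x)\subseteq\sigma(y)$. Then $x\notin A$ or $y\in B$, for otherwise upward closure would put both variables in $I$. Either way $g(x)\subseteq g(y)^\circ$. The reverse inclusion is symmetric.

Suppose $\sigma(x)^\circ\cap\sigma(y)^\circ=\varnothing$. Then $x$ or $y$ lies outside $A$: in Case~1 because $A=I$, and in Case~2 because $\sigma(z)\supseteq\sigma(u)$ for all $z\in A$. Hence $g(x)\cap g(y)=\varnothing$.
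\end{proof}

\subsection{The Core Is the Unique Prime Subnetwork}

We now show that two constraints on different pairs can replace each other only when neither is needed.

\begin{proposition}\label{prop:exchange}
Let $\Phi$ be a set of constraints over $\cS$, and let $c,d$ be constraints over $\cS$ on distinct pairs $e,f$. If $\Phi\cup\{c\}$ and $\Phi\cup\{d\}$ are equivalent and all-different, then $\Phi$ entails $c$ and $d$.
\end{proposition}
\begin{proof}
A model of $\Phi$ satisfies both of $c,d$ or neither. Call it \emph{good} or \emph{bad} accordingly. Thus
\begin{equation}\label{eq:agree}
\text{models of $\Phi$ that agree on $e$ or on $f$ are both good or both bad.}
\end{equation}
Suppose that a bad model exists.

\emph{Step 1: there is an injective good model $\sigma$.} For each pair, choose a model of $\Phi\cup\{c\}$ in which its two variables differ. Their sum is injective, and is a model of $\Phi\cup\{c\}$ by Lemma~\ref{lem:sum}.

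\emph{Step 2: there is an injective bad model $\tau$.} Take a bad model $\tau$ with as many distinct values as possible, and suppose some $K=\tau^{-1}(k)$ has $m\geq2$ elements. As $\sigma$ is injective, we can list $K$ as $x_1,\ldots,x_m$ so that $\sigma(x_j)\not\subseteq\sigma(x_i)$ whenever $i<j$. Since $|e\cap f|\leq 1$, one of $x_1,x_m$ lies outside $e\cap f$. Cut this element off the list. This divides $K$ into an initial part $K_1$ and a final part $K_2$, and at least one of $e,f$ does not join the two parts.

Consider a constraint $(xRy)$ of $\Phi$ with $x\in K_1$ and $y\in K_2$. Then $R$ contains $\tau[x,y]=\EQ$. By Lemma~\ref{lem:sum} it also contains $\sigma[x,y]\oplus\EQ$, which is $\TPP$ or $\PO$ because $\sigma(y)\not\subseteq\sigma(x)$. So all these relations $R$, together with $\{\TPP,\PO\}\in\cS$, meet pairwise. By Lemma~\ref{lem:helly} they share some $\gamma\in\{\TPP,\PO\}$. For this $\gamma$, the configuration $\tau'$ of Lemma~\ref{lem:split} is a model of $\Phi$. It is bad by \eqref{eq:agree} and has more values than $\tau$, contrary to the choice of $\tau$.

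\emph{Step 3: the sum is both good and bad.} By Lemma~\ref{lem:sum}, $\sigma\oplus\tau$ is a model of $\Phi$. Hence so is the configuration $\eta$ of Lemma~\ref{lem:partial}. Applying \eqref{eq:agree} twice, we see that $\eta$ is good and then that $\sigma\oplus\tau$ is good. Since $\tau$ is injective too, the same argument shows that $\tau\oplus\sigma$ is bad. But the two sums have the same scenario, a contradiction.
\end{proof}

\begin{theorem}[{\cite[Theorem~29]{Li15}}]\label{thm:main}
Let $\Gamma$ be an all-different network over a distributive subalgebra of RCC5/8. Then the core of $\Gamma$ is equivalent to $\Gamma$, and it is the only prime subnetwork of $\Gamma$.
\end{theorem}
\begin{proof}
Let $c,d$ be distinct redundant constraints of $\Gamma$, and put $\Phi=\Gamma\setminus\{c,d\}$. Both $\Phi\cup\{c\}$ and $\Phi\cup\{d\}$ are equivalent to $\Gamma$, so $\Phi\models d$ by Proposition~\ref{prop:exchange}. Thus deleting one redundant constraint leaves an equivalent, hence all-different, network in which the others are still redundant. Deleting them one after another shows that the core is equivalent to $\Gamma$. Since every equivalent subset contains the core, it is the only inclusion-minimal equivalent subset, i.e., the only prime subnetwork.
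\end{proof}

\subsection{Computing the Core in Cubic Time}

Proposition~\ref{prop:exchange} also yields the cubic time bound of \cite{Li15}. Here, and only here, we need the minimality of path-consistent networks over $\cS$ \cite[Theorems~18 and~19]{Li15}; see also \cite[Theorem~2]{LL15}. For completeness we include a proof, adapted from \cite{Li15}.

\begin{lemma}\label{lem:minimal}
In a path-consistent network over $\cS$ with labels $R_{xy}$, each basic relation $\alpha\in R_{xy}$ holds between $x$ and $y$ in some solution.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:basic}, it suffices to extend $\delta_{xy}=\alpha$, one variable at a time, to a path-consistent scenario with $\delta_{uv}\in R_{uv}$. Suppose $\delta$ is defined on $W$, and let $z\notin W$. The relations $T_u=R_{zu}$ satisfy
\begin{equation}\label{eq:inv}
\delta_{uv}\in T_u^{-1}\diamond T_v\qquad(u,v\in W).
\end{equation}
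Fix $w\in W$. Both $T_u^{-1}\diamond T_v$ and $\delta_{uw}\diamond\delta_{wv}$ contain $\delta_{uv}$. So, by associativity and the cycle law, $T_u\diamond\delta_{uw}$ meets $T_v\diamond\delta_{vw}$. Lemma~\ref{lem:helly} gives a basic relation $\beta$ that lies in every $T_u\diamond\delta_{uw}$, and in particular in $T_w$. Replacing $T_w$ by $\beta$ preserves \eqref{eq:inv}, by the cycle law. Once this has been done for each $w$ in turn, \eqref{eq:inv} says that $\delta_{zu}=T_u$ is a path-consistent extension.
\end{proof}

Let $\Gamma$ be an all-different network over $\cS$. Its \emph{algebraic closure} $\Gamma_p$ results from applying $R_{xy}\leftarrow R_{xy}\cap(R_{xz}\diamond R_{zy})$ until nothing changes. The usual path-consistency algorithm computes it in $O(n^3)$ time. It is a path-consistent network over $\cS$ equivalent to $\Gamma$, and its labels $S_{xy}$ are contained in those of $\Gamma$.

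\begin{cor}
Let $\Gamma$ be an all-different network over $\cS$. A constraint $c=(xRy)$ of $\Gamma$ is redundant iff $R$ contains $Q=\bigcap_{z\neq x,y}(S_{xz}\diamond S_{zy})$. Hence the core of $\Gamma$ can be computed in $O(n^3)$ time.
\end{cor}
\begin{proof}
Let $\Gamma'$ and $\Delta$ be $\Gamma$ and $\Gamma_p$ without their constraints on $\{x,y\}$. Then $\Delta\models(xQy)$, and $\Delta\cup\{(xQy)\}$ is a path-consistent network over $\cS$, because $S_{xy}\subseteq Q\subseteq S_{xz}\diamond S_{zy}$ for $z\neq x,y$. By Lemma~\ref{lem:minimal}, $\Delta\models c$ iff $Q\subseteq R$.

Clearly $\Gamma'\models c$ implies $\Delta\models c$. Conversely, suppose $\Delta\models c$, and take a minimal $\Theta\subseteq\Delta$ with $\Gamma'\cup\Theta\models c$. If $\Theta$ has a member $d$, put $\Phi=\Gamma'\cup(\Theta\setminus\{d\})$. Both $\Phi\cup\{c\}$ and $\Phi\cup\{d\}$ are equivalent to $\Gamma$. Proposition~\ref{prop:exchange} then gives $\Phi\models c$, contrary to minimality. So $\Theta$ is empty and $\Gamma'\models c$.

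Given $\Gamma_p$, each of the $O(n^2)$ constraints is tested in $O(n)$ time.
\end{proof}

\section{Related Works}

Theorem~\ref{thm:main}, the cubic time algorithm and the notion of a distributive subalgebra all belong to Li et al.\ \cite{Li15}. Long and Li \cite{LL15} showed that Helly's property characterises distributive subalgebras, and extended the minimality theorem to other calculi. Sioutis, Li and Condotta \cite{SLC15} compute prime subnetworks by enforcing path-consistency on a triangulation of the constraint graph. Lee et al.\ \cite{Lee16} prove a related uniqueness result for simple temporal networks, and Lagerkvist, Groven and Eriksson \cite{LGE26} study how many constraints a prime network can have. We know of no earlier proof of Theorem~\ref{thm:main} that departs from the route of \cite{Li15}.

Several ingredients of our proof have precedents. Describing RCC relations by set conditions that hold or fail goes back to Bennett \cite{B94}. The sum of configurations is a form of the direct product of models, familiar from Horn logic, and operations that preserve solutions were applied to qualitative calculi by Bodirsky and Chen \cite{BC09}. Proposition~\ref{prop:exchange} has the shape of the anti-exchange axiom for convex geometries \cite{EJ85}, and the step from that axiom to unique minimal generating sets is standard. Its best-known instance is the uniqueness of the transitive reduction of a finite acyclic digraph \cite{AGU72}. Finally, Lemma~\ref{lem:partial} was suggested by the fact that one can pass between two partial orders on a finite set by changing one pair at a time \cite{DF97}.

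\section{Conclusion}

We have derived the uniqueness of the prime subnetwork, for all-different networks over a distributive subalgebra of RCC5/8, from Helly's property and sums of configurations.

The proof uses distributivity for two purposes only: to close relations under $\oplus$, and to choose $\gamma$ in Step~2. If no constraint allows $\EQ$, then any $\gamma$ will do. So the theorem also holds for all-different networks whose constraints omit $\EQ$ and are closed under $\oplus$. An example of such a relation is $\{\DC,\PO\}$. It lies in no distributive subalgebra, since it violates Helly's property together with $\TPP\diamond\EC$ and $\EC\diamond\TPP$. We leave open the classification of all subclasses of RCC5/8 for which the theorem holds.

\begin{thebibliography}{99}

\bibitem{AGU72} A.~V. Aho, M.~R. Garey, and J.~D. Ullman. The transitive reduction of a directed graph. \emph{SIAM Journal on Computing}, 1:131--137, 1972.

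\bibitem{B94} B.~Bennett. Spatial reasoning with propositional logics. In \emph{KR}, 1994.

\bibitem{BC09} M.~Bodirsky and H.~Chen. Qualitative temporal and spatial reasoning revisited. \emph{Journal of Logic and Computation}, 19:1359--1383, 2009.

\bibitem{DF97} J.-P. Doignon and J.-C. Falmagne. Well-graded families of relations. \emph{Discrete Mathematics}, 173:35--44, 1997.

\bibitem{D05} I.~D\"untsch. Relation algebras and their application in temporal and spatial reasoning. \emph{Artificial Intelligence Review}, 23:315--357, 2005.

\bibitem{EJ85} P.~H. Edelman and R.~E. Jamison. The theory of convex geometries. \emph{Geometriae Dedicata}, 19:247--270, 1985.

\bibitem{ES93} M.~J. Egenhofer and J.~Sharma. Assessing the consistency of complete and incomplete topological information. \emph{Geographical Systems}, 1:47--68, 1993.

\bibitem{LGE26} V.~Lagerkvist, J.~Groven, and L.~Eriksson. Towards single exponential time for temporal and spatial reasoning: A study via redundancy and dynamic programming. arXiv:2605.21267, 2026.

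\bibitem{Lee16} J.~H. Lee, S.~Li, Z.~Long, and M.~Sioutis. On redundancy in simple temporal networks. In \emph{ECAI}, pages 828--836, 2016.

\bibitem{Li06} S.~Li. On topological consistency and realization. \emph{Constraints}, 11:31--51, 2006.

\bibitem{Li15} S.~Li, Z.~Long, W.~Liu, M.~Duckham, and A.~Both. On redundant topological constraints. \emph{Artificial Intelligence}, 225:51--76, 2015. Statement numbers refer to arXiv:1403.0613.

\bibitem{LL15} Z.~Long and S.~Li. On distributive subalgebras of qualitative spatial and temporal calculi. In \emph{COSIT}, 2015. arXiv:1506.00337.

\bibitem{LW06} C.~Lutz and F.~Wolter. Modal logics of topological relations. \emph{Logical Methods in Computer Science}, 2(2), 2006.

\bibitem{N95} B.~Nebel. Computational properties of qualitative spatial reasoning: First results. In \emph{KI}, 1995.

\bibitem{RCC92} D.~A. Randell, Z.~Cui, and A.~G. Cohn. A spatial logic based on regions and connection. In \emph{KR}, pages 165--176, 1992.

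\bibitem{Renz99} J.~Renz. Maximal tractable fragments of the Region Connection Calculus: A complete analysis. In \emph{IJCAI}, 1999.

\bibitem{SLC15} M.~Sioutis, S.~Li, and J.-F. Condotta. Efficiently characterizing non-redundant constraints in large real world qualitative spatial networks. In \emph{IJCAI}, pages 3229--3235, 2015.

\bibitem{W12} J.~O. Wallgr\"un. Exploiting qualitative spatial reasoning for topological adjustment of spatial data. In \emph{ACM SIGSPATIAL GIS}, 2012.

\end{thebibliography}

\end{document}
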